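\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{\bf Sharp Thresholds for Community Detection by the Relaxed $L_0$-penalized Graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tightness criterion of Chen, Xi and Lin is an $L_0$-penalized quadratic form of the graph Laplacian, restricted to membership vectors. For computation, the restriction is dropped or replaced by a quadratic penalty. We determine the statistical cost of this step in a block model with small communities, any number of outliers, and average degree $d\gg\log n$. The tightness criterion is consistent far below the Kesten--Stigum bound. Without the restriction, there is an all-or-nothing threshold at $4\cos^2(\pi/(\ell+2))$ times that bound, where $d^{\ell+1/2}\ll n\ll d^{\ell+3/2}$. The threshold thus climbs through $1,2,(3+\sqrt5)/2,3,\dots$ towards $4$ as the network becomes sparser. We also find the threshold when the quadratic penalty has the critical order $d^{-1/2}$.

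These results follow from a theorem on random graphs. Uniformly over unit vectors with $o(n)$ nonzero entries, the quadratic form of the centered adjacency matrix equals that of a forest, up to $o(\sqrt d)$. This yields an explicit formula for the largest sparse eigenvalue of an Erd\H{o}s--R\'enyi graph at every sublinear sparsity.
\end{abstract}

\section{Introduction}

Community extraction looks for one tightly connected set of nodes at a time, so it needs neither the number of communities nor a label for every node \citep{zhao}. \citet{cxl} proposed a tightness criterion for this task. They wrote it as an $L_0$-penalized quadratic form of the graph Laplacian over degree-weighted membership vectors, and their consistency theory concerns this constrained problem. Their algorithm works on the whole unit sphere. Its first stage ignores the constraint, and its second stage charges $2\lambda$ times the squared distance to a membership vector, with $\lambda=1$. \citet{kim} used a related unconstrained objective for directed networks.

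How large must $\lambda$ be for the relaxed problem to find the same communities? One might expect $\lambda=0$ to suffice. That choice gives sparse principal component analysis, and under Gaussian noise sparsity is very effective. A standard net argument shows that, for a Gaussian matrix of norm $2\sqrt d$, the quadratic form is $o(\sqrt d)$ on all unit vectors with $o(n)$ nonzero entries. Much finer results are known for small Gaussian principal minors \citep{cai,dong}.

Less is known for a random graph of average degree $d\gg\log n$. Its centered adjacency matrix has norm $O(\sqrt d)$ \citep{fks,feige,lei}, and in fact at most $(2+o(1))\sqrt d$ \citep{bbk}. Radial test vectors on balls give lower bounds of the same order, as in the Alon--Boppana theorem \citep{nilli,friedman}. We know of no matching upper bound for vectors with a given support size. Localized vectors are known to disturb spectral methods when $d=O(\log n)$ \citep{krzakala,adk}, but these come from nodes of atypical degree, which are absent when $d\gg\log n$.

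The benchmarks for recovery come from the model with one community of size $m=n/N$ and edge probabilities $p>q$. Put $d=nq$ and $\sigma^2=m^2(p-q)^2/d$, so that $\sigma^2=1$ is the Kesten--Stigum bound. When $p/q\to1$, $q\to0$ and $N\to\infty$, the information limit for consistent recovery is $\sigma^2=4N^{-1}\log N$ \citep{hwx17}. When $d$ and $N$ are also polylogarithmic, a non-backtracking spectral method succeeds for $\sigma^2>1$ and belief propagation succeeds for $\sigma^2>1/e$ \citep{hwx18}.

In this paper we place the relaxed problem on this scale. For $\lambda=0$ its threshold is a step function of $\log n/\log d$ that rises to $\sigma^2=4$. Solving the sparse eigenvector problem exactly can therefore be worse than running a fast spectral method. The threshold decreases on the scale $\lambda\asymp d^{-1/2}$, and any fixed $\lambda>0$ reaches $4N^{-1}\log N$. The main step is to show that forests account for the whole quadratic form of a sparse vector. Section~2 describes the objectives, Section~3 states the results, and Section~4 discusses their scope. The theorems are proved in the Appendix.

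\section{Method and Relaxation}

Let $G$ be a graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$ and degrees $d_i>0$. Let $D=\mathrm{diag}(d_i)$ and $Q=D^{-1/2}AD^{-1/2}$. For nonempty $S\subset[n]$, put $W(S)=\sum_{i,j\in S}A_{ij}$ and $V(S)=\sum_{i\in S}d_i$. We write $\one_S$ for the indicator of $S$, $G[S]$ for the induced subgraph, and $A_F$ for the adjacency matrix of a subgraph $F$. The Euclidean and operator norms are both denoted by $\|\cdot\|$.

\subsection{The tightness criterion and its relaxation}

The membership vector of $S$ is $\bu_S=D^{1/2}\one_S/\sqrt{V(S)}$, and the tightness criterion is
\[
\psi_\infty(S)=\frac{W(S)}{V(S)}-\eta|S|=\bu_S^TQ\bu_S-\eta\|\bu_S\|_0 .
\]
The relaxed problem of \citet{cxl}, in which our $\lambda$ is called $\lambda_1$, is
\begin{equation}\label{relax}
\max_{\|\bu\|=1}\ \bu^TQ\bu-\eta\|\bu\|_0-2\lambda\|\bu-\bu_{\mathrm{supp}(\bu)}\|^2 .
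\end{equation}
The estimated community is the support of a solution. For $0\le\lambda<\infty$, define
\begin{equation}\label{profile}
\psi_\lambda(S)=\max_{\|\bu\|=1,\ \mathrm{supp}(\bu)\subset S}\left\{\bu^TQ\bu-2\lambda\|\bu-\bu_S\|^2\right\}-\eta|S| .
\end{equation}

\begin{proposition}
For $\eta>0$, the supports of the solutions of (\ref{relax}) are exactly the maximizers of $\psi_\lambda$.
\end{proposition}

\begin{proof}
It suffices to show that, when $S$ maximizes $\psi_\lambda$, an optimal $\bu$ in (\ref{profile}) has support $S$. Taking absolute values, we may assume $\bu\ge0$. Suppose $u_i=0$ with $i\in S$. If $\lambda>0$, increasing $u_i$ along the sphere improves the objective to first order. If $\lambda=0$, deleting $i$ from $S$ improves $\psi_0$.
\end{proof}

\subsection{The score of a tree}

Take a complete $d$-ary tree of depth $\ell$, and spread squared mass $z_h^2$ evenly over the nodes $h$ levels above the leaves. In a graph with degrees close to $d$, the tree edges contribute about $2d^{-1/2}\sum_hz_{h-1}z_h$ to $\bu^TQ\bu$. Almost all nodes of the tree are leaves, so $\bu^T\bu_S$ is about $z_0$. With $\kappa=\lambda\sqrt d$, this suggests the score
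\begin{equation}\label{beta}
\beta_\ell(\kappa)=\max_{z_0^2+\dots+z_\ell^2=1}\Big\{2\sum_{h=1}^{\ell}z_{h-1}z_h-4\kappa(1-z_0)\Big\}.
\end{equation}
It is nondecreasing in $\ell$, and we denote its limit by $\beta_\infty(\kappa)$.

\begin{proposition}
We have $\beta_\ell(0)=2\cos\frac{\pi}{\ell+2}$ and $\beta_\infty(\kappa)=2\sqrt{1+4\kappa^2}-4\kappa$.
\end{proposition}

\begin{proof}
The first number is the top eigenvalue of a path on $\ell+1$ nodes. For $\kappa>0$, put $g=(1+4\kappa^2)^{-1/2}$. Adding the inequalities $2z_{h-1}z_h\le gz_{h-1}^2+z_h^2/g$ and $4\kappa z_0\le4\kappa^2g+z_0^2/g$ gives $\beta_\ell(\kappa)\le2/g-4\kappa$. Normalized truncations of the unit sequence $z_h=2\kappa g^{h+1}$ approach this value.
\end{proof}

\section{Theoretical Properties}

Limits are taken as $n\to\infty$. We write $a\ll b$ for $a=o(b)$, and ``with high probability'' means with probability tending to one.

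\begin{definition}\label{model}
A network follows the block model with outliers if the following hold.
\begin{enumerate}
\item[(A1)] The communities $G_1,\dots,G_K$ are disjoint sets of size $m=n/N$, where $1\le K\le N$. All other nodes are outliers. Edges are independent, with probability $p$ inside a community and $q<p$ elsewhere.
\item[(A2)] With $d=nq$ and $\sigma=m(p-q)/\sqrt d$, we have $\log n\ll d\ll n$, $1\ll N\ll\sqrt d$ and $\sigma=O(1)$.
\end{enumerate}
\end{definition}

Note that $(p-q)/q=\sigma N/\sqrt d\to0$. We use the loss of \citet{cxl} and reparametrize $\eta$ by a number $\xi$:
\[
\err(S)=\min_{k}\frac{|S\triangle G_k|}{|S\cup G_k|},\qquad \eta=\frac1n+\frac{\xi}{m\sqrt d}.
\]

\begin{theorem}\label{main}
Assume (A1) and (A2), with $\sigma\to\sigma_*$ and $\lambda\sqrt d\to\kappa\in[0,\infty)$. Fix $\ell\in\{0,1,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] Suppose $\sigma_*>\beta_\ell(\kappa)$ and, if $\ell<\infty$, that $n\ll d^{\ell+3/2}$. Fix $\xi\in(0,\sigma_*-\beta_\ell(\kappa))$. Then with high probability every maximizer $S$ of $\psi_\lambda$ has $\err(S)=o(1)$.
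\item[(b)] Suppose $\sigma_*<\beta_\ell(\kappa)$ and $n\gg d^{\ell+1/2}$, which for $\ell=\infty$ means $d=n^{o(1)}$. Then there are constants $L,c>0$ such that, with high probability and for all $\eta$ simultaneously, no maximizer $S$ of $\psi_\lambda$ satisfies $Ln/\sqrt d\le|S|\le cn$. In particular, every maximizer has $\err(S)=1-o(1)$.
\end{enumerate}
\end{theorem}

The threshold is therefore exactly $\sigma=\beta_\ell(\kappa)$ when $d^{\ell+1/2}\ll n\ll d^{\ell+3/2}$. Below it, the solution path jumps over the size of the communities, so no data-driven choice of $\eta$ can help. For $\lambda=0$ and $d=n^\alpha$, the critical values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccc}
\hline
$\alpha$&$(\frac23,1)$&$(\frac25,\frac23)$&$(\frac27,\frac25)$&$(\frac29,\frac27)$&$(\frac2{11},\frac29)$&$\cdots$&$o(1)$\\ \hline
critical $\sigma^2$&$0$&$1$&$2$&$\frac{3+\sqrt5}2$&$3$&$\cdots$&$4$\\ \hline
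\end{tabular}
\end{center}
The next theorem shows that this loss is caused by the relaxation.

\begin{theorem}\label{tight}
Assume (A1) and (A2), with $\liminf\sigma^2N/\log N>4$ and $\lambda\sigma\sqrt d\to\infty$. The last condition holds for every fixed $\lambda\in(0,\infty]$. If $\xi=\sigma/2$, then with high probability every maximizer $S$ of $\psi_\lambda$ has $\err(S)=o(1)$.
\end{theorem}

The constant $4$ cannot be lowered. For $K=1$ and a uniformly random $G_1$, \citet[Corollary 1]{hwx17} show that any consistent estimator needs $\liminf m\,\mathrm{KL}(p\|q)/\log N\ge2$, where KL is the divergence between Bernoulli laws. Here $m\,\mathrm{KL}(p\|q)\sim\sigma^2N/2$. They attain this limit by maximum likelihood over sets of size $m$. Theorem~\ref{tight} allows sets of all sizes and any $K$. Unlike the theory of \citet{cxl}, it needs no gap between the best two communities and no bound on the number of outliers, although our model has no degree correction. For $d\ll n^{2/3}$, the two theorems show that setting $\lambda=0$ multiplies the required $\sigma^2$ by a factor of order at least $N/\log N$.

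Theorem~\ref{main} rests on the following result, which needs no block structure. From now on $X=A-\mathbb EA$.

\begin{theorem}\label{forest}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and $\delta^{-1}\log n\le d\le n$, and let $G$ have independent edges with probabilities at most $d/n$. With probability at least $1-C/n$, for every $S$ with $|S|\le\delta n$ and every unit vector $\bu$ supported in $S$:
\begin{enumerate}
\item[(a)] some forest $F\subset G[S]$ satisfies $|\bu^TX\bu-\bu^TA_F\bu|\le C\delta^{1/5}\sqrt d$;
\item[(b)] if $\bu\ge0$, every forest $F\subset G[S]$ satisfies $\bu^TX\bu\ge\bu^TA_F\bu-C\delta^{1/5}\sqrt d$.
\end{enumerate}
\end{theorem}

For sparse $\bu\ge0$, the form $\bu^TX\bu$ is thus approximately twice the weight of a maximum spanning forest with edge weights $u_iu_j$. This determines the sparse eigenvalue
\[
\Lambda(s)=\max\{\bu^TX\bu:\ \|\bu\|=1,\ \|\bu\|_0\le s\}.
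\]

\begin{theorem}\label{sparse}
Let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $d/n$, where $d\gg\log n$, and let $1\le s\ll n$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $s\ll d$, then $\Lambda(s)/\sqrt d\to0$. If $\log s/\log d\to\infty$, then $\Lambda(s)/\sqrt d\to2$.
\item[(b)] If $s/d^\ell\to\tau\in(0,\infty]$ and $s\ll d^{\ell+1}$ for a fixed integer $\ell\ge1$, then $\Lambda(s)/\sqrt d\to2\cos\phi$, where $\phi$ is determined by
\[
\frac{\sin^2((\ell+1)\phi)}{\sin^2\phi}=\min(\tau,1),\qquad\frac{\pi}{\ell+2}\le\phi<\frac{\pi}{\ell+1}.
\]
\end{enumerate}
\end{theorem}

Every sequence $s\ll n$ has a subsequence in one of these cases. The limit equals $2\cos(\pi/(\ell+2))$ throughout $d^\ell\le s\ll d^{\ell+1}$, whereas its Gaussian counterpart is always zero. The shape of the extremal trees of given order and maximum degree is known \citep{simic,biyikoglu}. What is new is that no other sparse vector in the random graph does better.

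\section{Conclusion and Discussion}

Sparsity alone does not make the Laplacian behave like the tightness criterion, because small trees have large eigenvalues at almost no $L_0$ cost. The penalty towards membership vectors removes them once $\lambda\gg1/(\sigma\sqrt d)$. Of the two objectives used by \citet{cxl}, the one with $\lambda=1$ attains the single-community information limit, while the one with $\lambda=0$ can miss even the Kesten--Stigum bound by a factor of four.

Our results concern global maximizers and the first extracted community, and the successful values of $\eta$ depend on the model. They do not describe the iterates of a local algorithm. In the windows $n\asymp d^{\ell+1/2}$, Theorem~\ref{main} only places the transition between $\beta_{\ell-1}(\kappa)$ and $\beta_\ell(\kappa)$. Theorem~\ref{forest} applies to degree-corrected models with bounded degree variables, conditionally on those variables. We have not determined the thresholds for such models, or for communities of size $O(n/\sqrt d)$.

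\section{Appendix}

We begin with five lemmas. Throughout, $n$ is large, $C$ may change from line to line, and error terms are uniform over the sets and vectors considered. Let $E(S,T)$ be the number of edges with one end in $S$ and the other in $T$, each counted once.

\begin{lemma}\label{graph}
Let the edges be independent with probabilities at most $d/n$, where $\log n\le d\le n$. Put $L_t=1$ for $t\le n/d^2$ and $L_t=\log(en/t)$ otherwise. With probability at least $1-C/n$, we have $\|X\|\le C\sqrt d$, $\max_id_i\le Cd$, and for all sets with $1\le|S|=s\le|T|=t$,
\begin{align}
E(S,T)&\le C(dst/n+tL_t),\label{disc}\\
\sum_{j\notin S}\big(E(\{j\},S)-1\big)_+&\le C\big(d^2s^2/n+s\log(en/s)\big),\label{expand}\\
\one_S^TX\one_S&\le Cs\big(\sqrt{d(s/n)\log(en/s)}+\log d\big).\label{flat}
\end{align}
\end{lemma}

\begin{proof}
The norm bound is Theorem 5.2 of \citet{lei}, and the degree bound follows from Chernoff's inequality. The union bounds below use $\binom ns\le(en/s)^s$ and $(en/s)^s\ge n$. A sum $Y$ of independent Bernoulli variables with mean at most $\mu$ satisfies $\mathbb Ee^Y\le e^{2\mu}$ and $\mathbb P(Y\ge i)\le\mu^i/i!$.

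Hence $E(S,T)>2dst/n+5t\log(en/t)$ has probability at most $(en/t)^{-5t}$. If $t\le n/d^2$, then $dt/n\le\sqrt{t/n}$, so
\[
\mathbb P\big(E(S,T)\ge20t\big)\le\big(edt/(20n)\big)^{20t}\le(en/t)^{-10t}.
\]
Summing over $S,T,s,t$ gives (\ref{disc}).

For fixed $S$, the variables $Y_j=E(\{j\},S)$, $j\notin S$, are independent with means at most $\mu=ds/n$. If $\mu\le1$, then $\mathbb Ee^{(Y_j-1)_+}\le1+\sum_{i\ge2}e^{i-1}\mu^i/i!\le e^{C\mu^2}$. If $\mu>1$, the same bound follows from $\mathbb Ee^{Y_j}\le e^{2\mu}$. So the sum in (\ref{expand}) exceeds $Cn\mu^2+3s\log(en/s)$ with probability at most $(en/s)^{-3s}$, which gives (\ref{expand}).

For $s\le n/d^2$, (\ref{flat}) follows from $\one_S^TX\one_S\le2E(S,S)$ and (\ref{disc}). For larger $s$, apply Bernstein's inequality at probability level $(en/s)^{-3s}$ and use $\log(en/s)\le3\log d$.
\end{proof}

\begin{lemma}\label{sym}
Let $F$ be a rooted forest on $s$ nodes, each with at most $\Delta$ children. Then $\|A_F\|\le2\sqrt\Delta$. If $s<b^{\ell+1}$ with $b\ge2$, then for every unit vector $\bu$ and every $\kappa\ge0$,
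\[
\frac{\bu^TA_F\bu}{\sqrt\Delta}-4\kappa\Big(1-\frac{\sum_iu_i}{\sqrt s}\Big)\le\beta_\ell(\kappa)+2\sqrt{\frac{2b}\Delta}+\frac{4\kappa}{\sqrt b}.
\]
\end{lemma}

\begin{proof}
By taking absolute values and by continuity, we may assume $\bu>0$. Call a node a leaf if it has no children, and internal otherwise. For internal $i$, let $w_i=(\sum_cu_c^2)^{1/2}$, where $c$ runs over the children of $i$. Consider the walk that moves from $i$ to its child $c$ with probability $u_c^2/w_i^2$ and stops at a leaf. Let $\pi_i(h)$ be the probability that the walk from $i$ takes exactly $h$ steps, and put $z_h=(\sum_iu_i^2\pi_i(h))^{1/2}$.

Then $\sum_hz_h^2=1$, and $z_0$ is the norm of $\bu$ on the leaves. For $h\ge1$, conditioning on the first step gives $\sum_{i\text{ internal}}w_i^2\pi_i(h)\le z_{h-1}^2$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{path}
\frac{\bu^TA_F\bu}{\sqrt\Delta}\le2\sum_{i\text{ internal}}u_iw_i=2\sum_{h\ge1}\sum_{i\text{ internal}}u_iw_i\pi_i(h)\le2\sum_{h\ge1}z_hz_{h-1}.
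\end{equation}
In particular, $\|A_F\|\le2\sqrt\Delta$.

Now give a node class $j\in\{0,\dots,\ell\}$ if the size of its subtree lies in $[b^j,b^{j+1})$. A node has fewer than $b$ children in its own class. Delete the edges to these children. Then, at each node with fewer than $b$ children left, delete the edges to those children too. The deleted edges form a forest with at most $2b$ children per node, whose norm is at most $2\sqrt{2b}$.

In the remaining forest, classes strictly decrease along edges, so $z_h=0$ for $h>\ell$. This forest has at most $s/b$ internal nodes, so $\sum_iu_i/\sqrt s\le z_0+b^{-1/2}$. Applying (\ref{path}) to it and using (\ref{beta}) completes the proof.
\end{proof}

\begin{lemma}\label{size}
Fix $\ell\ge1$ and $\phi\in(\frac\pi{\ell+2},\frac\pi{\ell+1})$. Put $\mu=2\cos\phi$ and $U_j=\sin((j+1)\phi)/\sin\phi$. Among rooted trees $F$ with at most $\Delta$ children per node and $\|A_F\|\ge\mu\sqrt\Delta$, the smallest has $(U_\ell^2+o(1))\Delta^\ell$ nodes as the integer $\Delta\to\infty$.
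\end{lemma}

\begin{proof}
We have $U_0,\dots,U_\ell>0$ and $U_\ell<1$. Put $g_j=U_{j-1}/U_j$ for $0\le j\le\ell$. The identities $U_j=\mu U_{j-1}-U_{j-2}$ and $U_{j-1}^2-U_{j-2}U_j=1$ give $g_0=0$ and, for $1\le j\le\ell$,
\begin{equation}\label{cheb}
g_j=\frac1{\mu-g_{j-1}},\qquad g_j-g_{j-1}=\frac1{U_{j-1}U_j},\qquad\mu=(1-U_\ell^2)g_{\ell-1}+U_\ell^2g_\ell .
\end{equation}
Apply Gaussian elimination to $\mu I-A_F/\sqrt\Delta$, starting from the leaves. The pivot at $i$ is $\mu-h_i$, where $h_i=\Delta^{-1}\sum_c(\mu-h_c)^{-1}$ and $c$ runs over the children of $i$. We have $\|A_F\|<\mu\sqrt\Delta$ exactly when all pivots are positive.

The root of a complete $\Delta$-ary tree with $j\le\ell$ levels has pivot $1/g_j$. Attach to a new root $\lceil U_\ell^2\Delta\rceil$ such trees with $\ell$ levels and $\Delta-\lceil U_\ell^2\Delta\rceil$ with $\ell-1$ levels, the latter being empty if $\ell=1$. By (\ref{cheb}), the last pivot is nonpositive. This tree has the stated size.

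For the converse, let $\nu$ be the piecewise linear function on $[0,\infty)$ with $\nu(g_j)=\sum_{0\le i<j}\Delta^i$, its last piece being extended beyond $g_\ell$. Its slopes are $\Delta^{j-1}U_{j-1}U_j$, so it is increasing, and it is convex for large $\Delta$. With $h^*=\mu-g_\ell/\Delta$, we claim that
\begin{equation}\label{nu}
\nu\big(1/(\mu-h)\big)\le1+\Delta\nu(h),\qquad0\le h\le h^* .
\end{equation}
Equality holds at $g_0,\dots,g_{\ell-1}$. Between consecutive such points, the left side is convex and the right side is linear. On $[g_{\ell-1},h^*]$, both arguments of $\nu$ lie in its last piece, and
\[
\frac1{\mu-h}-g_\ell=\frac{g_\ell(h-g_{\ell-1})}{\mu-h}\le\Delta(h-g_{\ell-1}).
\]
This proves (\ref{nu}).

If $\|A_F\|\ge\mu\sqrt\Delta$, some node $i$ has $h_i>h^*$ while all its proper descendants have $h\le h^*$. For $j$ equal to $i$ or a descendant of $i$, the size $n_j$ of the subtree at $j$ satisfies
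\[
n_j=1+\sum_cn_c\ge1+\sum_c\nu\big(1/(\mu-h_c)\big)\ge1+\Delta\nu(h_j).
\]
Here the first inequality uses induction and (\ref{nu}). The second is Jensen's inequality, after padding the sum with zeros to $\Delta$ terms. By (\ref{cheb}), $n_i\ge\Delta\nu(h^*)=(U_\ell^2+o(1))\Delta^\ell$.
\end{proof}

\begin{lemma}\label{embed}
Let the edges be independent with probabilities at least $d/n$, where $d\gg\log n$. Let $s\ll n$ and $\Delta_-=\lfloor d(1-s/n)-2\sqrt{d\log n}\rfloor\sim d$. Any given rooted tree with at most $s$ nodes and at most $\Delta_-$ children per node is a subgraph of $G$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Embed the tree in breadth-first order. When a node is processed, its pairs with the at least $n-s$ unused nodes have not been examined. By Chernoff's inequality, fewer than $\Delta_-$ of them are edges with probability at most $n^{-2}$.
\end{proof}

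For the block model, write $s=|S|$, $t=s/m$, $t_k=|S\cap G_k|/m$ and $t_*=\max_kt_k$. Define $H_\lambda(S)$, which does not depend on $\eta$, by
\[
\sqrt d\,\psi_\lambda(S)=H_\lambda(S)-\xi t .
\]

\begin{lemma}\label{reduce}
Under (A1) and (A2), with high probability, for all $S$ and $\lambda$,
\begin{gather}
H_\infty(S)=(1+o(1))\Big(\frac{\sigma\sum_kt_k^2}{t}+\frac{\one_S^TX\one_S}{s\sqrt d}\Big)+O\big(\sqrt{s/n}\big),\label{Hinf}\\
0\le H_\lambda(S)-H_\infty(S)\le\frac{C}{\sqrt d\,(\lambda+s/n)},\label{gap}\\
H_\infty(S)\le(1+o(1))\sigma t_*+C\sqrt{(s/n)\log(en/s)}+Cd^{-1/2}\log d,\label{upper}\\
H_\infty(G_1)=(1+o(1))\sigma+O(N^{-1/2}).\label{truth}
\end{gather}
Moreover, given $s_0\ll m$, every unit vector $\bu$ supported in a set of size $s\le s_0$ satisfies
\begin{equation}\label{small}
\sqrt d\,(\bu^TQ\bu-s/n)\le\bu^TX\bu/\sqrt d+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{graph} with $np\sim d$ in place of $d$. Chernoff's inequality gives $d_i=(1+o(1))d$ for all $i$. Let $J=\one\one^T$ and $M=(p-q)\sum_k\one_{G_k}\one_{G_k}^T$. The matrix $Y=A-qJ$ differs from $X+M$ by a diagonal matrix of norm at most $p\le C\sqrt{d/n}$. Hence $\|Y\|\le C\sqrt d$.

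The degree vector is $\mathbf d=d\one+\br$, where $\br=Y\one$. It satisfies $\|\br\|\le C\sqrt{nd}$ and $\max_i|r_i|\le d$. Let $\mathcal V=V([n])=nd+\one^T\br$ and
\[
Z=\frac{\mathbf d\mathbf d^T}{\mathcal V}-qJ=\frac{d(\one\br^T+\br\one^T)+\br\br^T-q(\one^T\br)J}{\mathcal V}.
\]
The bounds on $\br$ show that the principal submatrix $Z_{SS}$ and the volume of $S$ satisfy
\begin{equation}\label{Z}
\|Z_{SS}\|\le C\sqrt{ds/n},\qquad\sqrt d\,\big|V(S)/\mathcal V-s/n\big|\le C\sqrt{s/n}.
\end{equation}
Put $R=D^{-1/2}(Y-Z)D^{-1/2}$, so that $\|R\|\le C/\sqrt d$. For $\bu$ supported in $S$,
\begin{equation}\label{split}
\bu^TQ\bu=\frac{V(S)}{\mathcal V}(\bu^T\bu_S)^2+\bu^TR\bu .
\end{equation}
Since $\bu_S^TR\bu_S=\one_S^T(Y-Z)\one_S/V(S)$, equations (\ref{Z}) and (\ref{split}) give (\ref{Hinf}). Then (\ref{upper}) follows from (\ref{flat}). Equation (\ref{truth}) follows from Chebyshev's inequality, because $\one_{G_1}^TX\one_{G_1}/(m\sqrt d)$ has variance $O(1/n)=o(1/N)$.

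For (\ref{gap}), we may take $\bu\ge0$ in (\ref{profile}). With $x=\|\bu-\bu_S\|$, we then have $1-(\bu^T\bu_S)^2\ge x^2/2$. By (\ref{split}), the objective at $\bu$ exceeds that at $\bu_S$ by at most
\[
2\|R\|x-\Big(2\lambda+\frac{V(S)}{2\mathcal V}\Big)x^2\le\frac{C}{d(\lambda+s/n)}.
\]
Finally, (\ref{small}) follows from (\ref{Z}) and (\ref{split}), because $\|\sqrt dD^{-1/2}-I\|=o(1)$ and $\|M_{SS}\|\le\sigma\sqrt d\,s_0/m=o(\sqrt d)$.
\end{proof}

We now prove the theorems, starting with those on random graphs. The division into light and heavy pairs below is due to Kahn and Szemer\'edi \citep{fks}. The new step is to remove a forest from the heavy edges and to use (\ref{expand}) to show that the rest is negligible.

\begin{proof}[Proof of Theorem \ref{forest}]
Work on the event of Lemma~\ref{graph}. Put $\epsilon=\delta^{1/5}$ and $\theta=\sqrt d/(\epsilon n)$. For each $S$, take an $\epsilon$-net of the unit sphere of $\mathbb R^S$ that is closed under absolute values and has at most $2(3/\epsilon)^{|S|}$ points. Together these nets have at most $\exp(C\delta n\log(e/\delta))\le\exp(C\epsilon^2n)$ points. Both $\|X\|$ and $\|A_F\|$ are $O(\sqrt d)$, by Lemmas \ref{graph} and \ref{sym}. It therefore suffices to treat net points $\bu$.

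\medskip\noindent\emph{Step 1: light pairs.}
Call $\{i,j\}$ heavy if $|u_iu_j|>\theta$, and light otherwise. The terms $u_iu_jX_{ij}$ over light pairs are bounded by $\theta$ and have total variance at most $d/n$. By Bernstein's inequality, their sum exceeds $C_1\epsilon\sqrt d$ in absolute value with probability at most $2\exp\{-C_1^2\epsilon^2n/(2+C_1)\}$. Since $\epsilon^2n\ge\delta n\ge\log n$, a large $C_1$ handles all net points with probability at least $1-2/n$. Also,
\[
\sum_{\text{heavy pairs}}|u_iu_j|\,\mathbb EA_{ij}\le\frac d{n\theta}\sum_{i,j}u_i^2u_j^2=\epsilon\sqrt d .
\]
Hence
\begin{equation}\label{heavy}
\bu^TX\bu=2\sum_{\text{heavy edges of }G}u_iu_j+O(\epsilon\sqrt d).
\end{equation}
The light edges of a forest on $S$ have total weight at most $\delta n\theta\le\epsilon\sqrt d$. So (\ref{heavy}) proves (b).

\medskip\noindent\emph{Step 2: the forest.}
Order the support of $\bu$ by decreasing $|u_i|$. For each node with a heavy edge to an earlier node, put in $F$ the edge to its earliest neighbor. This edge is also heavy. Each node has at most one edge of $F$ to an earlier node, so $F$ is a forest. Call the other heavy edges surplus. It remains to show that $\sum_{\text{surplus}}|u_iu_j|\le C\epsilon\sqrt d$.

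Let $I_a$ be the set of nodes with positions in $[2^a,2^{a+1})$, for those $a\ge0$ for which it is nonempty. Let $\alpha_a=\max_{I_a}|u_i|$ and $x_a=2^{a/2}\alpha_a$. Comparing $\alpha_a$ with the entries in positions $(2^{a-1},2^a]$ gives $\sum_ax_a^2\le2$. For $a\le b$, let $E_{ab}$ count the surplus edges between $I_a$ and $I_b$. In the rest of this proof, write $s=2^a$, $t=2^b\le\delta n$ and $r=\sqrt{t/s}$. We must bound
\begin{equation}\label{sum}
\sum_{a\le b}\alpha_a\alpha_bE_{ab}=\sum_{a\le b}x_ax_b\frac{E_{ab}}{\sqrt{st}} .
\end{equation}

If $E_{ab}>0$, then $\alpha_a\alpha_b>\theta$. By (\ref{disc}), the pairs $(a,b)$ with $tL_t\le dst/n$ therefore contribute at most
\[
\frac{Cd}{n\theta}\sum_{a,b}x_a^2x_b^2\le C\epsilon\sqrt d .
\]

\medskip\noindent\emph{Step 3: the remaining pairs.}
For these, (\ref{disc}) gives $E_{ab}/\sqrt{st}\le CrL_t$. Suppose $a<b$, and let $P=I_0\cup\dots\cup I_a$, so that $|P|<2s$. If $j\in I_b$ has a heavy edge to $I_a$, then one of its edges to $P$ lies in $F$. Thus $E_{ab}\le\sum_{j\notin P}(E(\{j\},P)-1)_+$, and (\ref{expand}) gives the second bound
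\[
\frac{E_{ab}}{\sqrt{st}}\le C\Big(\frac{d^2t}{nr^3}+\frac{\log(en/t)+2\log r}{r}\Big).
\]
Either $L_t=1$ or $L_t=\log(en/t)\le3\log d$. Combining the two bounds, we get
\[
\frac{E_{ab}}{\sqrt{st}}\le Cf(r)+C\min\Big\{r\log\frac{en}t,\ \frac{d^2t}{nr^3}\Big\},\qquad
f(r)=\min\Big\{r,\frac{\log n}r\Big\}+\frac{\log(dr)}r .
\]
This also holds for $a=b$, since $L_t\le3f(1)$.

The ratio $r=2^{(b-a)/2}$ runs through a geometric progression. By the Cauchy--Schwarz inequality for each value of $b-a$, the terms $f(r)$ contribute to (\ref{sum}) at most
\[
C\sum_rf(r)\le C(\sqrt{\log n}+\log d)\le C\epsilon\sqrt d,
\]
where we used $d\ge\delta^{-1}\log n$. For fixed $t$, summing on either side of the crossing point gives
\[
\sum_r\min\Big\{r\log\frac{en}t,\ \frac{d^2t}{nr^3}\Big\}\le C\sqrt d\Big(\frac tn\Big)^{1/4}\log^{3/4}\frac{en}t\le C\sqrt d\Big(\frac tn\Big)^{1/5}.
\]
Since $x_ax_b\le2$, summing over dyadic $t\le\delta n$ contributes at most $C\epsilon\sqrt d$. This proves (a).
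\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Apply Theorem~\ref{forest} with $\delta=\max(s/n,d^{-1}\log n)$, using Perron vectors in its part (b). With high probability,
\[
\Lambda(s)=\max\{\|A_F\|:\ F\subset G\text{ a tree with at most }s\text{ nodes}\}+o(\sqrt d),
\]
and all degrees are at most an integer $\Delta\sim d$. Lemma~\ref{sym} bounds $\Lambda(s)/\sqrt d$ by $2+o(1)$. If $s\ll d^{\ell+1}$, the same lemma with $\kappa=0$ and $b=\max(\sqrt d,(s+1)^{1/(\ell+1)})=o(d)$ bounds it by $2\cos\frac{\pi}{\ell+2}+o(1)$. This gives the upper bounds in (a), and in (b) for $\tau\ge1$.

The quantity $U_\ell$ decreases continuously from $1$ to $0$ as the angle runs over $[\frac\pi{\ell+2},\frac\pi{\ell+1}]$. For $\tau<1$, the upper bound follows from Lemma~\ref{size} at an angle slightly below $\phi$. At an angle $\phi'$ slightly above $\phi$, and for any $\tau$, that lemma gives a tree with fewer than $s$ nodes, at most $\Delta_-$ children per node, and norm at least $2\sqrt{\Delta_-}\cos\phi'$. Lemma~\ref{embed} embeds it in $G$, which proves (b). The remaining lower bound in (a) follows by monotonicity in $s$, on letting $\ell\to\infty$.
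\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Choose $s_0$ with $n/\sqrt d\ll s_0\ll m$ and, if $\ell<\infty$, with $s_0\ll d^{\ell+1}$. Let $s\le s_0$, and let $\bu$ attain (\ref{profile}). We have $\|\bu_S-\one_S/\sqrt s\|=o(1)$. By (\ref{small}) and Theorem~\ref{forest}(a), some forest $F\subset G[S]$ satisfies
\[
H_\lambda(S)\le\frac{\bu^TA_F\bu}{\sqrt d}-4\kappa\Big(1-\frac{\sum_iu_i}{\sqrt s}\Big)+o(1).
\]
Apply Lemma~\ref{sym} with $\Delta=\max_id_i\sim d$ and $b=\max(\sqrt d,(s_0+1)^{1/(\ell+1)})$. If $\ell=\infty$, use instead $b=\sqrt d$ and any sufficiently large depth. In both cases $H_\lambda(S)\le\beta_\ell(\kappa)+o(1)$.

By (\ref{gap}) and (\ref{truth}), $\sqrt d\,\psi_\lambda(G_1)\ge\sigma_*-\xi-o(1)$, and $\sigma_*-\xi>\beta_\ell(\kappa)$. So every maximizer has $s>s_0$. For such sets, (\ref{gap}) and (\ref{upper}) give $H_\lambda(S)\le\sigma_*t_*+o(1+t)$, because $s/n=t/N$ and $N\to\infty$. Comparing a maximizer with $G_1$ yields
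\[
(\sigma_*-\xi)(1-t_*)+\xi(t-t_*)\le o(1+t).
\]
Both terms on the left are nonnegative, and $1+t\le2+(t-t_*)$. Hence $t_*\to1$ and $t\to1$, which means $\err(S)\to0$.

\medskip
(b) We may assume $1\le\ell<\infty$, since $\beta_0(\kappa)=0$ and $\beta_\ell(\kappa)\uparrow\beta_\infty(\kappa)$. By Lemma~\ref{embed}, with high probability $G$ contains a complete $\Delta_-$-ary tree of depth $\ell$, where $\Delta_-\sim d$. Its node set $T$ has $|T|\le2d^\ell\ll n/\sqrt d$.

Let $z\ge0$ attain (\ref{beta}), and put $u_i=z_h\Delta_-^{-(\ell-h)/2}$ on the nodes $h$ levels above the leaves. Then $\|\bu\|=1$ and $\bu^T\bu_T=z_0+o(1)$. Keeping only the tree edges gives $\sqrt d\,\bu^TQ\bu\ge2\sum_hz_{h-1}z_h-o(1)$. Thus $H_\lambda(T)\ge\beta_\ell(\kappa)-o(1)$. Also $H_\lambda([n])\ge H_\infty([n])=0$.

Suppose $S$ is a maximizer for some $\eta$ and $Ln/\sqrt d\le s\le cn$. Write $s=(1-a)|T|+an$, so that $0\le a\le c$. In the inequality $\psi_\lambda(S)\ge(1-a)\psi_\lambda(T)+a\psi_\lambda([n])$, the size penalties cancel. Therefore
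\[
H_\lambda(S)\ge(1-c)\beta_\ell(\kappa)-o(1).
\]
But (\ref{gap}) and (\ref{upper}) give $H_\lambda(S)\le\sigma_*+C/L+C\sqrt{c\log(e/c)}+o(1)$. This is a contradiction for large $L$ and small $c$, and none of the events used depends on $\eta$. Finally, $1-\err(S)\le\min(s/m,m/s)$, which tends to zero outside the excluded range because $n/\sqrt d\ll m\ll n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}]
Put $\omega=4\log N/(\sigma^2N)$, so that $\limsup\omega<1$. Note that $\sigma\sqrt d\ge\sqrt{d/N}\gg d^{1/4}$. Let $\Psi(S)=H_\infty(S)/\sigma-t/2$. By (\ref{gap}), $\sqrt d\,\psi_\lambda/\sigma=\Psi+o(1)$. By (\ref{truth}), every maximizer therefore has $\Psi(S)\ge1/2-o(1)$. From (\ref{upper}),
\[
\Psi(S)\le2\min(t,1)+C\sqrt{t(1+\log_+(1/t))}-t/2+o(1).
\]
So we need only consider $t\in[1/L,L]$, for a constant $L$.

Let $\zeta=(\log N)^{-1/2}$. Define the core of $S$ as the union of the sets $S\cap G_k$ with $t_k>\zeta$. Write its size as $vm$, and put $w=t-v$. Since $m\ge\sqrt n$, there are at most $(1+N2^m)^{L/\zeta}\le e^{Cm/\zeta}$ possible cores. Given the core and $w$, there are at most $\binom n{wm}\le e^{m(w\log N+1)}$ sets $S$.

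We have $\mathbb Ee^{\theta X_{ij}}\le\exp\{p(e^\theta-1-\theta)\}$. Take $\theta=y(p-q)/q=o(1)$ with $0<y\le1$. For any fixed collection of at most $am^2/2$ pairs, Markov's inequality shows that, with probability at least $1-e^{-x}$,
\[
\frac{2\sum X_{ij}}{m^2(p-q)}\le(1+o(1))\frac{ya}2+\frac{\omega x}{2ym\log N}.
\]
For the pairs inside the core, take $a=v^2$, $y=\sqrt\zeta$ and $x=C'm/\zeta$. The right side is then $O(\sqrt\zeta)$. For the other pairs in $S$, take $a=t^2-v^2$, $y=1$ and $x=mw\log N+C'm/\zeta$. For large $C'$, union bounds over the cores and over the sets show that, with high probability,
\[
\frac{\one_S^TX\one_S}{m^2(p-q)}\le\frac{t^2-v^2}2+\frac{\omega w}2+o(1)
\]
for all $S$ under consideration.

Insert this bound and $\sum_kt_k^2\le t_*v+\zeta w$ into (\ref{Hinf}). Since $N^{-1/2}=o(\sigma)$, we obtain $t\Psi(S)\le t_*v-v^2/2+\omega w/2+o(1)$. For a maximizer, this rearranges to
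\[
v\big[(1-t_*)+(v-t_*)\big]+(1-\omega)w\le o(1).
\]
If $v>0$, then $t_*\le\min(1,v)$, so both terms are nonnegative. Thus $w\to0$ and $v\ge1/L-o(1)$. It follows that $t_*\to1$ and $v\to1$, so $\err(S)\to0$.
\end{proof}

\end{document}
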